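# The Exact Minimax Constant of Adversarial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of the adversarial bandit problem with $K$ arms, $T$ rounds and losses in $[0,1]$ has order $\sqrt{KT}$, but its leading constant has remained unknown. We determine this constant for every $K$, for pseudo-regret against adversaries that may react to past play. For all $T\ge K\ge2$, the minimax value satisfies
$$\Big|\mathcal R_{K,T}-\tfrac12h_K\sqrt T\Big|\le 20K\log(eT/K),$$
where $h_K$ is the largest zero of the probabilists' Hermite polynomial of degree $K$. The constant is therefore $1/2$ for two arms and $\sqrt3/2$ for three, and $\mathcal R_{K,T}=(1+o(1))\sqrt{KT}$ when $K$ and $T/K$ both grow. The optimal algorithm uses the largest root of a matching polynomial as its potential. The optimal adversary is built from the top eigenvector of an associated tree. The same polynomial describes the whole Pareto frontier of regrets against the individual arms. Our upper bounds also improve the best known bound $\sqrt{2KT}$ for oblivious adversaries to $\sqrt{KT}$.

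## 1 Introduction

A learner who chooses repeatedly among several actions usually sees only the outcome of the action it took. The adversarial multi-armed bandit of Auer et al. (2002) is the basic model of this situation when no statistical assumption is made about the outcomes. Performance is measured by regret against the best fixed arm, and the minimax regret is the unavoidable cost of learning from such feedback.

With full feedback, this cost is known sharply in several regimes. It is asymptotic to $\sqrt{T/(2\pi)}$ for two experts (Cover, 1965) and to $\sqrt{(T/2)\log K}$ for many experts (Cesa-Bianchi et al., 1997). Explicit constants have also been found for small numbers of experts, including three (Abbasi-Yadkori et al., 2017) and four (Bayraktar et al., 2020). Two tools from this literature are relevant here. One is an adversary that makes the learner indifferent among its actions (Gravin et al., 2016). The other is a time-dependent potential that solves a limiting differential equation (Drenska and Kohn, 2020; Kobzar et al., 2020).

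With bandit feedback, Auer et al. (2002) proved a lower bound of $\sqrt{KT}/20$ for $T\ge K$, and Cesa-Bianchi and Lugosi (2006) give a version with a constant of about $0.13$. Audibert and Bubeck (2009) showed that the order $\sqrt{KT}$ is attainable. The upper bound was lowered to $2\sqrt{2KT}$ by Audibert et al. (2014). Lattimore and Szepesvári (2019) obtained $\sqrt{2KT}$ by extending the Bayesian analysis of Russo and Van Roy (2016), and Zimmert and Lattimore (2019) matched that leading term with an efficient algorithm. Sharp asymptotics are available for the symmetric two-armed Bernoulli bandit (Kobzar and Kohn, 2022), which is a stochastic special case.

The upper and lower constants above differ by a factor of about ten. To our knowledge, the limit of the minimax regret divided by $\sqrt T$ has not been identified for any $K\ge2$. This leaves three questions: (i) whether $\sqrt{2KT}$ can be improved, (ii) what the constant is for a given number of arms, and (iii) which algorithm and adversary attain it.

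**Contributions.** We answer these questions for pseudo-regret against adaptive adversaries, the criterion used by Audibert and Bubeck (2009) and Bubeck and Cesa-Bianchi (2012).

- **A sharp lower bound.** We construct an adversary that forces regret $\frac12h_K\sqrt T-O(K\log(eT/K))$. It follows the learner's posterior on a hidden arm and adds to each arm's loss the value of the information that arm reveals.

- **A matching algorithm.** The Hermite Root Forecaster (HRF) has regret at most $\frac12h_K\sqrt T+O(K\log(eT/K))$. Its potential satisfies an exact identity that offsets the variance of importance weighting by the passage of time.

- **The full regret frontier.** Both bounds allow a different regret allowance for each arm. The optimal trade-off is a sheet of the zero set of the matching polynomial of the complete graph.

- **Better bounds for oblivious adversaries.** A second algorithm has regret at most $\sqrt{KT}$ for all $K$ and $T$. We also prove an oblivious lower bound of $(\frac12-o(1))\sqrt{KT}$. We do not determine the exact constant in the oblivious model.

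**Organization.** Section 2 defines the game, and Section 3 states the results and the algorithm. Section 4 develops the potential. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists what remains open.

## 2 Model and regret criteria

**Adversarial bandits.** There are $K\ge2$ arms and a known horizon $T$. In round $t$, the adversary chooses a loss vector $\ell_t\in[0,1]^K$ and the learner simultaneously chooses an arm $A_t\in[K]$. The learner observes only $\ell_{t,A_t}$. Both players may randomize. The adversary may use all earlier actions and losses, and it is called *oblivious* if it does not use the actions.

**Objective.** The regret against arm $i$ is
$$R_i=\mathbb E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i}),$$
and the pseudo-regret is $\max_iR_i$.

**Definition 1 (Minimax regret).** For a vector of allowances $w\in\mathbb R^K$, let
$$\mathcal R_{K,T}(w)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{i\in[K]}\Big(R_i-\frac{w_i}{2}\Big).$$
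The minimax regret is $\mathcal R_{K,T}=\mathcal R_{K,T}(0)$. Its analogue for oblivious adversaries is $\mathcal R^{\rm obl}_{K,T}$.

The proofs use the centered losses $x_{t,a}=2\ell_{t,a}-1\in[-1,1]$, so that $2R_i=\mathbb E\sum_t(x_{t,A_t}-x_{t,i})$. We write $\mathbf 1$ for the all-ones vector, $e_a$ for a standard basis vector, and $\Lambda=\log(eT/K)$. Logarithms are natural.

## 3 Minimax limit and the Hermite Root Forecaster

Both bounds are stated through one family of polynomials. For $S\subseteq[K]$, $s>0$ and a standard Gaussian variable $g$, define
$$G^s_S(w)=\mathbb E\prod_{j\in S}\big(w_j+\sqrt{-s}\,g\big).$$
This real polynomial is the multivariate matching polynomial of the complete graph on $S$. For example,
$$G^s_{\{1,2\}}=w_1w_2-s,\qquad G^s_{\{1,2,3\}}=w_1w_2w_3-s(w_1+w_2+w_3).$$
Our potential is
$$P_s(w)=\text{the largest root of }\ \tau\mapsto G^s_{[K]}(w+\tau\mathbf 1).$$
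Lemma 1 shows that all these roots are real and simple. Since $G^1_{[K]}(\tau\mathbf 1)$ is the Hermite polynomial $\mathrm{He}_K(\tau)$, we have $P_s(0)=h_K\sqrt s$. We use the classical facts that $h_K\le2\sqrt K$ and that $h_K/\sqrt K\to2$ as $K\to\infty$ (Szegő, 1975).

### 3.1 Lower bound

**Theorem 1 (Lower bound).** For all $T\ge K\ge2$ and $w\in\mathbb R^K$,
$$\mathcal R_{K,T}(w)\ge\tfrac12P_T(w)-10K\Lambda .$$

The proof is in Section 6. The classical construction gives one hidden arm a fixed advantage. In ours, the advantage depends on the remaining time and on how likely the learner considers that arm to be. This dependence is why the adversary must be adaptive.

### 3.2 The Hermite Root Forecaster

Let $p(s,w)=-\nabla_wP_s(w)$. By Lemma 1, this is a probability vector with positive entries. HRF samples from it after adding a little exploration.

> **Algorithm 1: Hermite Root Forecaster (HRF)**
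>
> **Input:** $K$, $T$ and allowances $w\in\mathbb R^K$, with $w=0$ for minimax regret. Set $W_0=w$.
>
> For $t=1,\dots,T$:
> 1. Set $s=T-t+4K$ and $p=p(s,W_{t-1})$.
> 2. Draw $A_t$ from the distribution $\pi_a=(sp_a+4)/(s+4K)$.
> 3. Observe $\ell_{t,A_t}$ and set $W_t=W_{t-1}+\dfrac{2\ell_{t,A_t}-1}{\pi_{A_t}}\,e_{A_t}$.

Sampling from the gradient of a potential is a standard template (Audibert and Bubeck, 2009; Abernethy et al., 2015). Centering the loss estimates near $1/2$ appears in Zimmert and Lattimore (2019). The new ingredient is the potential. By the recursion (1) below, each round takes $O(K^3)$ arithmetic operations and one largest-root computation.

### 3.3 Achievability and the regret frontier

**Theorem 2 (Guarantee for HRF).** For all $T\ge K\ge2$, $w\in\mathbb R^K$ and $i\in[K]$, and against every adversary, HRF satisfies
$$R_i-\frac{w_i}{2}\le\tfrac12P_T(w)+20K\Lambda .$$
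Together with Theorem 1, this gives
$$\Big|\mathcal R_{K,T}-\tfrac12h_K\sqrt T\Big|\le20K\log(eT/K).$$

The proof is in Section 5. The error is of lower order whenever $T/K\to\infty$, uniformly in $K$. The first constants are as follows.

| $K$ | $2$ | $3$ | $4$ | $5$ | large |
|---|---|---|---|---|---|
| $\lim_T\mathcal R_{K,T}/\sqrt T$ | $\frac12$ | $\frac{\sqrt3}{2}$ | $\frac12\sqrt{3+\sqrt6}$ | $\frac12\sqrt{5+\sqrt{10}}$ | $(1+o(1))\sqrt K$ |

The theorems also determine the trade-off between arms. Fix $K$ and $r\in\mathbb R^K$. Because $P_T(\sqrt T\,w)=\sqrt T\,P_1(w)$, a learner can guarantee $R_i\le(r_i+o(1))\sqrt T$ for all $i$ if and only if $P_1(2r)\le0$. In the positive orthant, the frontier is $4r_1r_2=1$ for two arms and $4r_1r_2r_3=r_1+r_2+r_3$ for three. Such frontiers were studied for experts by Koolen (2013), and for bandits up to constant or logarithmic factors by Lattimore (2015).

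The last result removes the additive term at the price of the large-$K$ constant.

**Theorem 3 (All horizons and oblivious adversaries).** For all $K\ge2$ and $T\ge1$,
$$\mathcal R^{\rm obl}_{K,T}\le\mathcal R_{K,T}\le\sqrt{KT}.$$
If $K\to\infty$ and $T/K\to\infty$, then $\mathcal R^{\rm obl}_{K,T}\ge(\frac12-o(1))\sqrt{KT}$.

The two parts are proved in Sections 5.3 and 6.2.

## 4 Roots, curvature and path trees

Write $f_S(\tau)=G^s_S(w+\tau\mathbf 1)$ and $f=f_{[K]}$. Each $f_S$ is monic of degree $|S|$. For $a\in S$,
$$
\partial_{w_a}f_S=f_{S\setminus a},\qquad
f_S'=\sum_{b\in S}f_{S\setminus b},\qquad
f_S=(w_a+\tau)f_{S\setminus a}-sf'_{S\setminus a},\qquad
\partial_sf_S=-\tfrac12f_S''. \tag{1}
$$
The first two identities follow from the product rule, and the third from Gaussian integration by parts. The fourth follows from the moment expansion $f_S=\sum_k\frac{(-s/2)^k}{k!}\frac{d^{2k}}{d\tau^{2k}}\prod_{j\in S}(w_j+\tau)$.

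The real-rootedness in the next lemma goes back to Heilmann and Lieb (1972). We include the short proof.

**Lemma 1 (Roots).** Each $f_S$ has $|S|$ simple real roots, strictly interlaced by those of $f_{S\setminus a}$. The potential $P_s(w)$ is smooth in $(s,w)$ and is at least $\max_a(-w_a)$. At $\tau=P_s(w)$, we have $f_S(\tau)>0$ for every $S\ne[K]$, and
$$p_a(s,w)=\frac{f_{[K]\setminus a}(\tau)}{f'(\tau)}>0,\qquad\sum_ap_a(s,w)=1 .$$

*Proof.* We use induction on $|S|$. If $f_{S\setminus a}$ has simple real roots $-\lambda_k$, then (1) gives
$$\frac{f_S(\tau)}{f_{S\setminus a}(\tau)}=w_a+\tau-s\sum_k\frac1{\lambda_k+\tau}. \tag{2}$$
The poles split the line into $|S|$ intervals. On each of them, this function increases strictly from $-\infty$ to $+\infty$. This proves the first claim.

It follows that the largest root increases strictly when $S$ is enlarged. This gives the positivity of $f_S$, and comparison with $f_{\{a\}}=w_a+\tau$ gives $P_s(w)\ge-w_a$. Smoothness and the formula for $p$ follow from the implicit function theorem and (1). ∎

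Given $(s,w)$, put $z=w+P_s(w)\mathbf 1$ and $p=p(s,w)$. From now on, the polynomials $f_S$ are formed at $z$ instead of $w$, so the largest root of $f$ is $0$. Let $-\lambda_{a,k}<0$, for $1\le k<K$, be the roots of $f_{[K]\setminus a}$, and set
$$M_{a,j}=\sum_k\lambda_{a,k}^{-j},\qquad r_a=f/f_{[K]\setminus a}.$$
Then $r_a(0)=0$ and $r_a'(0)=1/p_a$. Hence (2) yields
$$\frac1{p_a}=1+sM_{a,2},\qquad r_a(\tau)=\frac{\tau}{p_a}-s\tau^2\sum_k\frac1{\lambda_{a,k}^2(\lambda_{a,k}+\tau)}. \tag{3}$$

The following identity drives both bounds. In the upper bound, its left side is the second-order cost of one round of importance weighting.

**Lemma 2 (Curvature identity).**
$$s\sum_ap_a^2M_{a,3}=\frac{f''(0)}{2f'(0)}=\partial_sP_s(w).$$

*Proof.* By (1), $f'/f=\sum_a1/r_a$. As $\tau\to0$,
$$\frac{f'(\tau)}{f(\tau)}=\frac1\tau+\frac{f''(0)}{2f'(0)}+O(\tau),\qquad\frac1{r_a(\tau)}=\frac{p_a}{\tau}+sp_a^2M_{a,3}+O(\tau).$$
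Comparing constant terms proves the first equality. Implicit differentiation gives $\partial_sP_s=-\partial_sf(0)/f'(0)$, so the last identity in (1) proves the second. ∎

We next express $P_s$ as an eigenvalue, using the path tree of Godsil (1981). For an arm $a$, let $\mathcal T_a$ be the tree whose vertices are the sequences of distinct arms that begin with $a$. Each sequence is joined to its extensions by one arm. The *label* of a vertex is its last arm. The root $o=(a)$ is the only vertex with label $a$.

For a probability distribution $\mu$ on $\mathcal T_a$, let $\bar\mu$ be the distribution of the label. For a probability vector $p$ on $[K]$, define
$$F(\mu)=2\sum_{\text{edges }uv}\sqrt{\mu_u\mu_v},\qquad \varphi(p)=\inf_{w'\in\mathbb R^K}\{P_1(w')+\langle p,w'\rangle\}.$$
Finally, let $q$ be the positive unit vector on $\mathcal T_a$ with
$$q_u\ \propto\ s^{(|u|-1)/2}f_{[K]\setminus u}(0).$$
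Here $[K]\setminus u$ is the set of arms absent from $u$. We write $q^2$ for the distribution $(q_u^2)_u$.

**Lemma 3 (Variational form).** The following hold for every choice of the root $a$.

1. $P_s(w)=\max_\mu\{\sqrt s\,F(\mu)-\langle\bar\mu,w\rangle\}$. The maximum is attained at $\mu=q^2$, whose label distribution is $p(s,w)$.
2. $\varphi(\bar\mu)\ge F(\mu)$ for every $\mu$, and $0\le\varphi\le2\sqrt K$.
3. For $p=p(s,w)$ and every $s'>0$,
$$F(q^2)=\varphi(p),\qquad P_s(w)+\langle p,w\rangle=\sqrt s\,\varphi(p),\qquad\partial_sP_s(w)=\frac{\varphi(p)}{2\sqrt s},$$
$$P_{s'}(w)\ge P_s(w)+(\sqrt{s'}-\sqrt s)\,\varphi(p).$$
4. Every probability vector with positive entries equals $p(1,w)$ for some $w$.

*Proof.* Let $J$ be the adjacency matrix of $\mathcal T_a$. Let $Z$ be the diagonal matrix whose entry at a vertex with label $b$ is $z_b$. If $u$ has label $b$ and $S=[K]\setminus u$, then (1) gives
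$$(z_b+\tau)f_S(\tau)=f_{S\cup b}(\tau)+s\sum_{c\in S}f_{S\setminus c}(\tau). \tag{4}$$
The terms on the right correspond to the parent and the children of $u$. At the root, the first term is $f(\tau)$, which vanishes at $0$. Hence $\sqrt s\,Jq=Zq$.

The matrix $\sqrt s\,J-Z$ is symmetric and irreducible, with nonnegative off-diagonal entries. Since $q$ is positive, the Perron–Frobenius theorem shows that its largest eigenvalue is $0$. Evaluating its quadratic form at $(\sqrt{\mu_u})_u$ gives
$$\sqrt s\,F(\mu)-\langle\bar\mu,w\rangle\le P_s(w),$$
with equality at $\mu=q^2$.

For this maximizer, the function $(s',w')\mapsto\sqrt{s'}F(\mu)-\langle\bar\mu,w'\rangle$ lies below the smooth function $P_{s'}(w')$ and touches it at $(s,w)$. Their derivatives agree there, so $\bar\mu=p(s,w)$ and $\partial_sP_s(w)=F(q^2)/(2\sqrt s)$. This completes part 1.

Part 1 with $s=1$ gives $\varphi(\bar\mu)\ge F(\mu)$. Lemma 1 gives $\varphi\ge0$, and taking $w'=0$ gives $\varphi\le h_K\le2\sqrt K$. This proves part 2.

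For $p=p(s,w)$, taking $w'=w/\sqrt s$ gives
$$\varphi(p)\le\frac{P_s(w)+\langle p,w\rangle}{\sqrt s}=F(q^2)\le\varphi(p).$$
The equalities in part 3 follow. The inequality follows by using $q^2$ in the maximum that defines $P_{s'}(w)$.

For part 4, let $p$ have positive entries. The function $P_1(w)+\langle p,w\rangle$ is invariant under shifts along $\mathbf 1$ and is at least $\sum_jp_j(w_j-\min_iw_i)$. It therefore attains its minimum, and at a minimizer $p(1,w)=p$. ∎

## 5 Regret analysis

Each round of HRF changes one coordinate of $W$. We first bound the effect of such a change and then sum over the rounds.

### 5.1 Changing one coordinate

**Lemma 4 (One update).** Let $p=p(s,w)$, $\Delta\in\mathbb R$ and $y=-p_a\Delta$. If $|y|\le\frac12\sqrt{sp_a}$, then
$$P_s(w+\Delta e_a)-P_s(w)\le y+sp_aM_{a,3}\,y^2+\frac{6|y|^3}{sp_a}.$$

*Proof.* Put $\theta=(sp_a)^{-1/2}$, $\beta=sp_aM_{a,3}$ and $\lambda_k=\lambda_{a,k}$. By (3), $1/\lambda_k\le\sqrt{M_{a,2}}\le\theta$. Hence $\beta\le\theta\,sp_aM_{a,2}\le\theta$.

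The update replaces $f$ by $f_{[K]\setminus a}\cdot(r_a+\Delta)$. The increment $\tau$ of the potential is thus the unique solution of $r_a(\tau)=-\Delta$ in $(-\min_k\lambda_k,\infty)$. Since $r_a$ is increasing there, $\tau$ has the sign of $y$. By (3),
$$\tau=y+sp_a\tau^2\sum_k\frac1{\lambda_k^2(\lambda_k+\tau)} .$$

If $y\le0$, then $y\le\tau\le0$ and $\lambda_k+\tau\ge\lambda_k(1-\theta|y|)$. If $y>0$, then
$$y=p_a\tau\Big(1+s\sum_k\frac1{\lambda_k(\lambda_k+\tau)}\Big)\ge\frac{\tau}{1+\theta\tau},$$
so $\tau\le y/(1-\theta y)$. In both cases,
$$\tau\le y+\frac{\beta y^2}{(1-\theta|y|)^2}.$$
The claim follows from $\beta\le\theta$ and the inequality $(1-u)^{-2}\le1+6u$ on $[0,\frac12]$. ∎

### 5.2 Proof of Theorem 2

Fix a round $t$, and condition on the past and on $x=x_t$. Let $s$, $p$ and $\pi$ be as in Algorithm 1. Since $s\ge4K$ and $sp_a+4\ge4\sqrt{sp_a}$,
$$\frac{p_a}{\pi_a}\le\frac12\sqrt{sp_a},\qquad\frac{p_a}{\pi_a}\le1+\frac{4K}{s}\le2,\qquad\|\pi-p\|_1\le\frac{8K}{s}. \tag{5}$$
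When $A_t=a$, Lemma 4 therefore applies with $y=-p_ax_a/\pi_a$. Averaging over $a\sim\pi$ gives
$$
\begin{aligned}
\mathbb E\,P_s(W_t)-P_s(W_{t-1})
&\le-\langle p,x\rangle+\sum_a\frac{p_a}{\pi_a}\,sp_a^2M_{a,3}+\frac6s\sum_a\frac{p_a^2}{\pi_a^2}\\
&\le-\langle p,x\rangle+\Big(1+\frac{4K}s\Big)\frac{\varphi(p)}{2\sqrt s}+\frac{24K}{s}\\
&\le-\langle\pi,x\rangle+\frac{\varphi(p)}{2\sqrt s}+\frac{34K}{s}.
\end{aligned}
$$
The second line uses (5) and Lemmas 2 and 3. The third uses (5) and $\varphi\le2\sqrt K\le\sqrt s$.

Lemma 3 and the bound $\sqrt{s+1}-\sqrt s\ge\frac1{2\sqrt s}-\frac1{8s^{3/2}}$ give
$$P_{s+1}(W_{t-1})-P_s(W_{t-1})\ge\frac{\varphi(p)}{2\sqrt s}-\frac1{8s}.$$
Combining the last two displays, the terms in $\varphi$ cancel and
$$\mathbb E\big[x_{t,A_t}+P_s(W_t)\big]\le P_{s+1}(W_{t-1})+\frac{35K}{s}. \tag{6}$$

Now take full expectations and sum (6) over $t$. For $T\ge K$,
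$$\sum_{s=4K}^{4K+T-1}\frac1s\le\frac18+\log\frac{5T}{4K}\le\Lambda.$$
Integrating $\partial_sP_s\le\sqrt{K/s}$ gives $P_{T+4K}(w)\le P_T(w)+4K$. Therefore
$$\mathbb E\sum_tx_{t,A_t}+\mathbb E\,P_{4K}(W_T)\le P_T(w)+39K\Lambda .$$
The updates are conditionally unbiased, so Lemma 1 gives
$$\mathbb E\,P_{4K}(W_T)\ge-\mathbb E\,W_{T,i}=-w_i-\mathbb E\sum_tx_{t,i}.$$
Thus $2R_i-w_i\le P_T(w)+39K\Lambda$. ∎

### 5.3 Proof of the upper bound in Theorem 3

This algorithm maintains a vector $z\in(0,\infty)^K$, starting from $z=\sqrt{KT}\,\mathbf 1$. When $n$ rounds remain, including the current one, define
$$Y_i(n,z)=z_i+n\sum_j\frac1{z_j}.$$
Initially $Y_i=2\sqrt{KT}$.

At the start of a round, replace $z$ by $z+c\mathbf 1$, where $c>-\min_jz_j$ minimizes $c+n\sum_j1/(z_j+c)$. This increases no $Y_i$. By the first-order condition, the numbers $p_j=n/z_j^2$ now sum to one, as in the implicit normalization of Audibert and Bubeck (2009). Draw $A_t\sim p$.

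For $n\ge2$, put $\rho=1-1/n$, $\eta_j=1/(p_jz_j)$ and $\gamma_j=\sqrt{\rho+\eta_j^2}$. Writing $x=x_t$, update
$$z_j'=\begin{cases}z_j(\gamma_j+\eta_jx_j),&j=A_t,\\ z_j\sqrt\rho,&j\ne A_t.\end{cases}$$
These values are positive. Since $p_j\eta_j^2=1/n$, concavity of the square root gives
$$(1-p_j)\sqrt\rho+p_j\gamma_j\le\sqrt{\rho+p_j\eta_j^2}=1 .$$
Also $\rho/(\gamma_j+\eta_jx_j)\le\gamma_j-\eta_jx_j$, because $|x_j|\le1$. These two inequalities imply
$$\mathbb E\,z_j'\le z_j+x_j,\qquad\mathbb E\,\frac{n-1}{z_j'}\le\frac n{z_j}(1-p_j\eta_jx_j)=\frac n{z_j}-p_jx_j .$$
Hence
$$\langle p,x\rangle-x_i+\mathbb E\,Y_i(n-1,z')\le Y_i(n,z).$$
In the last round, $\langle p,x\rangle-x_i\le2\le z_i+1/z_i\le Y_i(1,z)$. Summing over the rounds gives $2R_i\le2\sqrt{KT}$. ∎

## 6 Proofs of the lower bounds

The adversary draws a hidden arm $I$ and generates centered losses in $\{-1,1\}$. The next lemma specifies the mean $m_{a,i}$ of arm $a$ when $I=i$. Part (a) gives arm $a$ an advantage when it is the hidden arm. Part (b) says that the average loss of arm $a$ covers the drop in potential caused by observing it.

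For a probability vector $p$ with positive entries, use Lemma 3 to choose a point $w'$ with $p(1,w')=p$. Form the quantities of Section 4 at $(1,w')$, and put $\kappa_a=p_aM_{a,3}$. Lemmas 2 and 3 and identity (3) give
$$\sum_ap_a\kappa_a=\frac{\varphi(p)}2,\qquad 0<\kappa_a\le p_aM_{a,2}^{3/2}\le\frac1{\sqrt{p_a}}. \tag{7}$$

**Lemma 5 (Losses of one arm).** Fix such a $p$, an arm $a$ and an integer $n\ge1$. Let $\varepsilon_a=(2\sqrt K+p_a^{-1/2})/\sqrt n$. There are numbers $m_{a,1},\dots,m_{a,K}\in(-1,1)$ with the following properties.

(a) $\displaystyle -m_{a,a}\ge\frac{\kappa_a}{\sqrt n}(1-6\varepsilon_a)$.

(b) Let $b_a=\sum_ip_im_{a,i}$, let $X\in\{-1,1\}$ have mean $b_a$, and let $p_i'=p_i(1+Xm_{a,i})/(1+Xb_a)$. Then
$$b_a+\sqrt{n-1}\;\mathbb E\,\varphi(p')\ge\sqrt{n-1}\,\varphi(p).$$

We prove the lemma in Section 6.1, after deducing the theorem from it.

*Proof of Theorem 1.* Fix a learner and draw $I$ from the prior $p^0=p(T,w)$. Suppose that $n>K$ rounds remain, and let $p$ be the posterior of $I$ given the past actions and observed losses. The adversary applies Lemma 5 to $(p,n)$ for every arm. It then draws the values $x_{t,a}\in\{-1,1\}$ independently, with means $m_{a,I}$. In the last $K$ rounds, it sets $x_t=0$.

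Given the observed history, $A_t$ is independent of $I$. If $A_t=a$, Bayes' rule therefore gives the next posterior as the vector $p'$ of Lemma 5(b), with $X=x_{t,a}$. In particular, the posterior remains positive and the adversary can compute it from the history.

Condition on the history and on $A_t=a$. Then $\mathbb E\,x_{t,A_t}=b_a$ and $\mathbb E\,x_{t,I}=\sum_ip_im_{i,i}$. By Lemma 5 and (7),
$$
\begin{aligned}
\mathbb E\big[x_{t,A_t}-x_{t,I}+\sqrt{n-1}\,\varphi(p')\big]
&\ge\sqrt{n-1}\,\varphi(p)+\sum_i\frac{p_i\kappa_i}{\sqrt n}(1-6\varepsilon_i)\\
&\ge\Big(\sqrt{n-1}+\frac1{2\sqrt n}\Big)\varphi(p)-\frac6n\sum_i\big(2\sqrt{Kp_i}+1\big)\\
&\ge\sqrt n\,\varphi(p)-\frac{19K}{n}.
\end{aligned}
$$
The last step uses $\sum_i\sqrt{p_i}\le\sqrt K$, the bound $\sqrt n-\sqrt{n-1}\le\frac1{2\sqrt n}+\frac1{2n^{3/2}}$, and $\varphi\le2\sqrt n$. The right side does not depend on the learner's choice $a$.

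Sum over $n=T,\dots,K+1$, and bound the terminal potential by $\sqrt K\,\varphi\le2K$. This gives
$$\mathbb E\sum_t(x_{t,A_t}-x_{t,I})\ge\sqrt T\,\varphi(p^0)-19K\Lambda=P_T(w)+\langle p^0,w\rangle-19K\Lambda,$$
where the equality is part 3 of Lemma 3.

Fixing $I=i$ defines an admissible adversary. Averaged over $i\sim p^0$, the value of $2R_i-w_i$ against that adversary is at least $P_T(w)-19K\Lambda$. Some $i$ attains at least the average, which proves the theorem. ∎

### 6.1 Proof of Lemma 5

Write $\varepsilon=\varepsilon_a$ and $\kappa=\kappa_a$. If $\varepsilon>1/6$, take all $m_{a,i}=0$, and both claims hold. Assume from now on that $\varepsilon\le1/6$.

We work on the tree $\mathcal T_a$ with $s=1$. By Lemma 3, $q^2$ has label distribution $p$, so $q_o^2=p_a$. Also $F(q^2)=\varphi(p)$. Define
$$\xi_u=\frac{f'_{[K]\setminus u}(0)}{f_{[K]\setminus u}(0)},\qquad\bar\xi=\sum_uq_u^2\xi_u .$$

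**Two identities.** We first show that
$$\xi_o-\bar\xi=\kappa,\qquad\sum_{\text{edges }uv}q_uq_v(\xi_u-\xi_v)^2=\kappa. \tag{8}$$
Let $Q_u(\tau)=q_uf_{[K]\setminus u}(\tau)/f_{[K]\setminus u}(0)$. Then $Q(0)=q$, and $y=Q'(0)$ has entries $q_u\xi_u$. In matrix form, (4) says
$$(Z-J)Q(\tau)+\tau Q(\tau)=r_a(\tau)Q_o(\tau)\,e_o. \tag{9}$$
Take the inner product with $q$, and use $(Z-J)q=0$ and (3). This gives
$$\tau(1+\bar\xi\tau)=\Big(\frac\tau{p_a}-M_{a,3}\tau^2\Big)p_a(1+\xi_o\tau)+O(\tau^3).$$
Comparing coefficients of $\tau^2$ proves the first identity.

Differentiating (9) at $0$ gives $(Z-J)y=(q_o/p_a)e_o-q$. Hence $y^\top(Z-J)y=\xi_o-\bar\xi$. Since $Z_{uu}q_u$ is the sum of $q_v$ over the neighbors $v$ of $u$, this quadratic form equals the sum over edges in (8). This proves the second identity.

**The range of $\xi$.** We next show that
$$0\le\xi_u\le\xi_o=M_{a,1}\le\varepsilon\sqrt n. \tag{10}$$
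For $c\in S\subseteq[K]\setminus a$, the ratio $f_S/f_{S\setminus c}$ is positive and increasing at $0$, by Lemma 1 and (2). Thus $f_S'(0)/f_S(0)$ increases with $S$, and it is zero for $S=\emptyset$. This proves all but the last inequality in (10).

Let $\tilde f=f_{[K]\setminus a}$. We claim that $\tilde f''(0)/\tilde f'(0)\le2\sqrt K$. For $K=2$, the ratio is zero. For $K\ge3$, let $\tau_0<0$ be the largest root of $\tilde f$. All roots of $\tilde f'$ are real and smaller than $\tau_0$, so $\tilde f''/\tilde f'$ decreases on $[\tau_0,\infty)$. Lemmas 2 and 3, applied to the $K-1$ arms other than $a$, bound its value at $\tau_0$ by $2\sqrt{K-1}$. This proves the claim.

Now $\tilde f'(0)/\tilde f(0)=M_{a,1}$ and $\tilde f''(0)/\tilde f(0)=M_{a,1}^2-M_{a,2}$. Using the claim, the inequality $M_{a,1}\ge\sqrt{M_{a,2}}$ and (3), we obtain
$$M_{a,1}\le2\sqrt K+\frac{M_{a,2}}{M_{a,1}}\le2\sqrt K+\frac1{\sqrt{p_a}}=\varepsilon\sqrt n .$$

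**Choice of the means.** Set
$$b=\frac{\kappa}{\sqrt n\,(1-16\varepsilon^2)},\qquad \nu_u=b-\frac{2(\xi_u-\bar\xi)}{\sqrt n},\qquad m_{a,i}=\frac1{p_i}\sum_{u\text{ with label }i}q_u^2\nu_u .$$
Then $b_a=b$. By (7), $0<b\le\frac95\varepsilon$. Together with (10), this gives $|\nu_u|\le4\varepsilon\le\frac23$. Each $m_{a,i}$ is an average of such values, so it lies in $(-1,1)$.

Only the root has label $a$. By (8) and $\varepsilon\le1/6$,
$$-m_{a,a}=\frac{2\kappa}{\sqrt n}-b=\frac\kappa{\sqrt n}\Big(1-\frac{16\varepsilon^2}{1-16\varepsilon^2}\Big)\ge\frac\kappa{\sqrt n}(1-6\varepsilon).$$
This proves (a).

**The drop in potential.** Define a distribution on the tree by
$$\mu'_u=q_u^2\,\frac{1+X\nu_u}{1+Xb}.$$
Its label distribution is $p'$, so $\varphi(p')\ge F(\mu')$ by Lemma 3. Averaging over $X$ gives
$$\mathbb E\,F(\mu')=2\sum_{\text{edges }uv}q_uq_vB_{uv},\qquad B_{uv}=\frac12\sum_{x=\pm1}\sqrt{(1+x\nu_u)(1+x\nu_v)} .$$
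Write $\nu_u=\sin\alpha_u$ with $|\alpha_u|<\pi/2$. The derivative of $\arcsin$ is at most $(1-16\varepsilon^2)^{-1/2}$ on $[-4\varepsilon,4\varepsilon]$, so
$$B_{uv}=\cos\frac{\alpha_u-\alpha_v}{2}\ge1-\frac{(\nu_u-\nu_v)^2}{8(1-16\varepsilon^2)}=1-\frac{(\xi_u-\xi_v)^2}{2n(1-16\varepsilon^2)} .$$
The second identity in (8) now gives
$$\mathbb E\,\varphi(p')\ge\varphi(p)-\frac{\kappa}{n(1-16\varepsilon^2)}=\varphi(p)-\frac b{\sqrt n}.$$
Multiplying by $\sqrt{n-1}$ and using $b>0$ proves (b). ∎

### 6.2 Proof of the lower bound in Theorem 3

We use the hidden-arm construction of Auer et al. (2002) with a gap that grows over time. The change of measure follows the data-processing method of Garivier et al. (2019).

Fix $\delta\in(0,1)$ and write $n=T-t+1$. Let $d_t=\sqrt{K/n}$ when $n\ge\delta T$, and $d_t=0$ otherwise. Then $\max_td_t\to0$. Under $\mathbb P_0$, all $x_{t,a}$ are independent uniform signs. Under $\mathbb P_i$, the sign $x_{t,i}$ has mean $-d_t$ instead. These adversaries are oblivious.

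Fix a round with $n\ge\delta T$, and let $\zeta_t=\frac1K\sum_i\mathbb P_i(A_t=i)$. The corresponding average under $\mathbb P_0$ is $1/K$. Convexity of relative entropy, data processing and the chain rule give
$$\mathrm{kl}\Big(\frac1K,\zeta_t\Big)\le\frac1K\sum_{t'<t}\frac12\log\frac1{1-d_{t'}^2}\le\Big(\frac12+o(1)\Big)\log\frac Tn ,$$
where $\mathrm{kl}$ is the binary relative entropy.

The left side is at least $(1-\frac1K)\log\frac1{1-\zeta_t}-H(\frac1K)$, where the binary entropy $H(1/K)$ tends to $0$. Hence $1-\zeta_t\ge(1-o(1))\sqrt{n/T}$, uniformly over $n\ge\delta T$. The regret against the hidden arm, averaged over that arm, is therefore
$$\sum_t\frac{d_t}{2}(1-\zeta_t)\ge\frac{1-\delta-o(1)}{2}\sqrt{KT}.$$
Since $\delta$ is arbitrary, the bound follows. ∎

## 7 Conclusion

Against adaptive adversaries, the minimax pseudo-regret of the $K$-armed bandit is $\frac12h_K\sqrt T$, up to an additive $O(K\log(eT/K))$. The largest root of the matching polynomial yields the algorithm, the adversary and the Pareto frontier.

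Two questions remain. For oblivious adversaries and many arms, our bounds place the coefficient of $\sqrt{KT}$ between $1/2$ and $1$, and we do not know its value. It is also open whether $\mathcal R_{K,T}\le\frac12h_K\sqrt T$ holds for all $K$ and $T$ with no additive term.

## References

Abbasi-Yadkori, Y., Bartlett, P. L. and Gabillon, V. (2017). Near minimax optimal players for the finite-time 3-expert prediction problem. *NeurIPS*.

Abernethy, J., Lee, C. and Tewari, A. (2015). Fighting bandits with a new kind of smoothness. *NeurIPS*.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Audibert, J.-Y., Bubeck, S. and Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research* 39.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

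Bayraktar, E., Ekren, I. and Zhang, X. (2020). Finite-time 4-expert prediction problem. *Communications in Partial Differential Equations* 45.

Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* 5.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E. and Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM* 44.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Cover, T. M. (1965). Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory*.

Drenska, N. and Kohn, R. V. (2020). Prediction with expert advice: A PDE perspective. *Journal of Nonlinear Science* 30.

Garivier, A., Ménard, P. and Stoltz, G. (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research* 44.

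Godsil, C. D. (1981). Matchings and walks in graphs. *Journal of Graph Theory* 5.

Gravin, N., Peres, Y. and Sivan, B. (2016). Towards optimal algorithms for prediction with expert advice. *SODA*.

Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. *Communications in Mathematical Physics* 25.

Kobzar, V. A. and Kohn, R. V. (2022). A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv preprint.

Kobzar, V. A., Kohn, R. V. and Wang, Z. (2020). New potential-based bounds for prediction with expert advice. *COLT*.

Koolen, W. M. (2013). The Pareto regret frontier. *NeurIPS*.

Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.

Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.

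Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Zimmert, J. and Lattimore, T. (2019). Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.
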